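\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Asf{\mathsf{A}}
\def\Csc{\mathcal{C}}
\def\Dsc{\mathcal{D}}
\def\Fsc{\mathcal{F}}
\def\Gsc{\mathcal{G}}
\def\Hsc{\mathcal{H}}
\def\Nsc{\mathcal{N}}
\def\Psc{\mathcal{P}}
\def\Ssc{\mathcal{S}}
\def\mhat{\widehat{m}}
\def\what{\widehat{w}}
\def\etahat{\widehat{\eta}}
\def\one{\mathbf{1}}
\def\convd{\overset{d}{\longrightarrow}}
\def\convp{\overset{p}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
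\DeclareMathOperator{\KL}{KL}
\providecommand{\keywords}[1]{{\small\textit{Keywords:} #1}}

\begin{document}

\title{Sharp Detection Boundaries for Machine-Learning-Assisted Comparison of Regression Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests of whether two populations with different covariate distributions share a regression function. Yan, Li, Ning and Chen obtained a test with a Gaussian null limit in any dimension, using regression estimators with mean squared error $o(n^{-1/2})$. Its power guarantee requires a kernel discrepancy larger than $n^{-1/2}$. We keep the Gaussian limit and lower this boundary to $n^{-1}$ for every bounded density ratio, which we do not estimate. The requirement is that the regression algorithm, treated as a black box, has error $o(N^{-1/2}/\log N)$ when trained on $N\ge n$ points, including simulated ones. The logarithm cannot be removed. More generally, we express the boundary through the learning curve of the algorithm, the kernel, and the accuracy of an optional density ratio estimator. We prove a matching lower bound for Gaussian kernels with fixed or shrinking bandwidth. The test uses weights that balance the increments of an iterated bootstrap with doubling sample sizes. The results concern statistical accuracy, and the weights may be expensive to compute.
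\end{abstract}
\keywords{Balancing weights; Comparison of regression functions; Covariate shift; Learning curve; Minimax testing.}

\section{Introduction}
Whether two populations have the same regression function is a long-studied question. Let $\Dsc^{(1)}$ and $\Dsc^{(2)}$ be independent random samples, of sizes $N_1$ and $N_2$, from the laws $P^{(l)}$ of $(Y^{(l)},X^{(l)})\in\R\times\R^p$, $l=1,2$. The dimension $p$ may grow. Write $m^{(l)}(x)=\E(Y^{(l)}\mid X^{(l)}=x)$ and $\varepsilon^{(l)}=Y^{(l)}-m^{(l)}(X^{(l)})$. The covariate laws are mutually absolutely continuous, with unknown density ratio $w=dP_X^{(1)}/dP_X^{(2)}$. The hypotheses are
\begin{equation}\label{eq:null}
H_0:\ m^{(1)}=m^{(2)}\quad P_X^{(1)}\text{-almost surely}\qquad\text{versus}\qquad H_a:\ H_0\text{ is false}.
\end{equation}
This problem comes up before data sources are pooled, before a predictor is moved to a new population, and when one asks whether a conditional average treatment effect vanishes \citep{crump}.

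Early solutions used smoothing and are suited to small $p$ \citep{hall,lavergne,neumeyer}. \citet{yan} replaced the smoothers by arbitrary machine learning estimators. Let $n\asymp\min(N_1,N_2)$, and let $\Delta$ denote their kernel discrepancy, which is quadratic in $m^{(1)}-m^{(2)}$. If both estimators have mean squared error $o_p(n^{-1/2})$, their Theorems 2 and 3 give a standard normal null limit in any dimension. Their Theorem 4 guarantees power only for $\Delta\gg n^{-1/2}$, so the two functions must differ by more than $n^{-1/4}$.

Sharper methods use further input. One such input is an estimate of $w$, or equivalently of the propensity score, inserted in an orthogonal score \citep{chernozhukov,lundborg}. In this way \citet{sun} obtain a bootstrap test of (\ref{eq:null}) that reaches the parametric rate for a fixed kernel. Its bias is bounded by the product of the two estimation errors. For functional estimation, such product rates are optimal when only the fitted functions and their errors are available \citep{balakrishnan,jin}. Another input is a known function class to be balanced \citep{athey,hirshberg}. For scalar functionals, \citet{guetal} obtain a bias equal to the approximation error of the class plus its squared stochastic error, and \citet{gu} combines this with a propensity estimate. For neural network classes without a propensity estimate, the condition of \citet{guetal} for the parametric rate corresponds to a mean squared error of $n^{-2/3}$.

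In this paper we need neither input. We use the fact that a learning algorithm can be run again, on simulated data sets larger than the real one. Let $r(N)$ bound its mean squared error at sample size $N$. Our results are as follows.
\begin{itemize}
\item If $r(N)=o(N^{-1/2}/\log N)$ and $w$ is bounded, our statistic is asymptotically standard normal under $H_0$ in any dimension, and it detects $\Delta\gg n^{-1}$. Only one of the two regression functions has to be learnable. Neither $r$ nor the bound on $w$ has to be known.
\item For a general learning curve, the boundary is $\sigma/n+\rho_n^2$. Here $\sigma$ is the scale of the kernel defined in (\ref{eq:sigma}), and $\rho_n$ is the sum along the learning curve in (\ref{eq:rho}). The scale $\sigma$ may tend to zero, so the boundary can be below $n^{-1}$.
\item An estimator of $w$ can be used if one is available. Then $\rho_n$ is never larger than the product of the two errors, and it can be polynomially smaller.
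\item The boundary is minimax optimal. In particular, a learning curve of order $o(N^{-1/2})$ does not suffice for the parametric rate.
\end{itemize}
Compared with \citet{yan}, we assume more in two respects. The error bound must also hold on larger simulated samples, and our conditions involve the size of $w$. We also give no polynomial bound on the running time.

\textit{Notation.} We write $a_n\gg b_n$ or $b_n\ll a_n$ if $b_n/a_n\to0$, and $a_n\asymp b_n$ if the ratio is bounded away from zero and infinity. The constants $c,C>0$ may change between lines. The standard normal $\alpha$ quantile is $z_\alpha$. The distributions, the dimension, the kernel and the algorithm may all depend on $n$.

\section{Preliminaries}
This section recalls the kernel discrepancy and states the inequality on which the test rests.

Let $k$ be a positive semidefinite kernel on $\R^p$, with reproducing kernel Hilbert space $\Hsc$ and feature map $\phi(x)=k(x,\cdot)$. Put $m=m^{(2)}$ and $\bar P=(P^{(1)}+P^{(2)})/2$. For an observation from either population, let $\eta=Y-m(X)$. Primes denote independent copies, and $\E_1$ and $\bar\E$ denote expectations under $P^{(1)}$ and $\bar P$. Define
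\[
\mu=\E_1\{\eta\,\phi(X)\},\qquad \Delta=\|\mu\|^2=\E_1\{\eta\eta'k(X,X')\}.
\]
This is the quantity $\Delta^{(1)}$ of \citet{yan}, who build on \citet{lai}. For the Gaussian and Laplace kernels, their Theorem 1 shows that $\Delta=0$ if and only if $H_0$ holds. Their $\Delta^{(2)}$ is treated in Remark \ref{rmk:both}. We also need
\begin{equation}\label{eq:sigma}
\sigma^2=\bar\E[\{\eta\eta'k(X,X')\}^2],\qquad \sigma_1^2=\E_1[\{\eta\eta'k(X,X')\}^2].
\end{equation}

\begin{assumption}\label{as:kernel}
The kernel is continuous with $k(x,x)\le1$ for all $x$. Moreover, $\bar\E(\eta^2)<\infty$ and $\sigma>0$.
\end{assumption}

A \emph{learner} is a measurable, possibly randomized, map from finite data sets to real functions. Fix points $x_1,\ldots,x_{2n}$ with empirical distribution $Q$, and write $\|\cdot\|_Q$ for the $L^2(Q)$ norm. Only the values of functions at these points will matter. For a function $f$, let $\Asf_N(f)$ be the law of the learner's output when it is trained on $N$ independent pairs
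\[
(X^*,\,f(X^*)+\zeta),\qquad X^*\sim Q\text{ and }\zeta\sim\Nsc(0,1)\text{ independent}.
\]
Its risk is $R_N(f;Q)=\E\|F-f\|_Q^2$, where $F\sim\Asf_N(f)$.

Starting from a function $f_0$, define a Markov chain and its normalized increments by
\[
F_0=f_0,\qquad F_j\mid F_{j-1}\sim\Asf_{2^jn}(F_{j-1}),\qquad U_j=\frac{F_j-F_{j-1}}{\|F_j-F_{j-1}\|_Q}\quad(j\ge1),
\]
with $0/0=0$. At each step the learner is trained on data simulated from its previous output, and the sample size doubles. For $\omega\in[-1,1]^{2n}$, let
\[
L_\omega(f)=\frac1n\sum_{i=1}^{2n}\omega_if(x_i)\phi(x_i),\qquad
\Psi(\omega;f_0)=\sum_{j=1}^\infty2^{-j}\,\E\exp\Big\{\frac n8\|L_\omega(U_j)\|^2\Big\},
\]
where the expectation is over the chain alone. Since $\|L_\omega(U_j)\|\le2$, the function $\Psi(\cdot;f_0)$ is finite, continuous and convex, and $\Psi(0;f_0)=1$.

\begin{lemma}\label{lem:chain}
Let $n\ge2$ and $\Psi(\omega;f_0)\le n$. For any function $f$ and any $J\ge1$, put $e_0=\|f_0-f\|_Q$ and $e_j^2=R_{2^jn}(f;Q)$, and suppose that $e_1,\ldots,e_J$ are finite. Let $\bar f_J$ be the mean of $\Asf_{2^Jn}(f)$. Then $\|\bar f_J-f\|_Q\le e_J$ and, for a universal constant $C$,
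\[
\|L_\omega(\bar f_J-f_0)\|\le C\Big(\sum_{j=0}^J2^{j/2}e_j^2+\frac{\log n}{n}\Big).
\]
\end{lemma}

The constraint on $\omega$ does not involve $f$. One set of weights therefore controls $L_\omega(f-f_0)$ for every $f$ near $f_0$ that the learner can learn. The proof, given in the appendix, uses the combination of chaining and change of measure due to \citet{audibert}. The link between cumulative risk and relative entropy is classical \citep{yang}. Bootstrap chains with a constant sample size were used for bias reduction by \citet{koltchinskii}.

\section{Test statistic and asymptotic properties}\label{sec:test}
Let $n=\lfloor\min(N_1,N_2)/3\rfloor$. Form two disjoint blocks, $a$ and $b$, each with $n$ observations from each sample, and call the remaining data $\Dsc_0$. The statistic is constructed in four steps.
\begin{enumerate}[(i)]
\item From $\Dsc_0$, compute an estimator $\mhat$ of $m$ and, optionally, an estimator $\what$ of $w$. Choose a nonrandom $\bar s\in(0,1]$. The defaults are $\what\equiv1$ and $\bar s=1$.
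\item In each block, let $Q$ be the empirical distribution of the $2n$ covariates, and let $I_l$ index those from sample $l$. Define
\[
\Csc(s)=\{\omega:\ \omega_i=s\text{ for }i\in I_1,\ \ -1\le\omega_i\le0\text{ for }i\in I_2,\ \ \Psi(\omega;\mhat)\le n\}.
\]
Take the largest $s\in[0,\bar s]$ for which $\Csc(s)$ is nonempty, and the $\omega\in\Csc(s)$ that minimizes $\sum_{i\in I_2}\{\omega_i+s\what(X_i)\}^2$. Both exist by compactness, because $0\in\Csc(0)$. Denote the two values of $s$ by $s_a$ and $s_b$.
\item With $\etahat_i=Y_i-\mhat(X_i)$, compute
\[
W_i=\frac1n\,\omega_i\etahat_i\sum_{j\in a}\omega_j\etahat_j\,k(X_i,X_j)\qquad(i\in b).
\]
\item Set $S=\sum_{i\in b}W_i$, $V=\sum_{i\in b}W_i^2$ and $T=S/\sqrt V$, with $0/0=0$.
\end{enumerate}
Step (ii) projects initial weights onto a set of balanced weights, as in \citet{gu}, but the set is generated by the learner and involves no function class. Steps (iii) and (iv) use the cross-studentization of \citet{kim}, which \citet{martinez} applied to kernel treatment effects.

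Our main condition concerns the learning curve.
\begin{assumption}\label{as:curve}
There is a positive nonincreasing function $r$, with $r(n)\ge(\log n)/n$, such that
\[
\|\mhat-m\|^2_{L^2(\bar P_X)}=O_p\{r(n)\},\qquad \E R_N(m;Q)\le Cr(N)\quad(N=2n,4n,8n,\ldots).
\]
\end{assumption}
The first part corresponds to Assumption 3 of \citet{yan}. The second part concerns the single function $m$. It holds whenever the learner has risk $O\{r(N)\}$ at $m$, under Gaussian errors, uniformly over designs on the covariate domain. For example, the bound of \citet[Theorem 1]{schmidt} for deep networks and compositional regression functions places no condition on the design in $[0,1]^p$. The real errors need not be Gaussian or homoscedastic.

The next assumption names two sequences that describe the covariate shift.
\begin{assumption}\label{as:shift}
The sequence $B_n\ge1/\bar s$ satisfies $n\bar P_X(w>B_n)\to0$. The sequence $\delta_n\in[n^{-1/2},1]$ satisfies one of the following conditions.
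\begin{enumerate}[(a)]
\item The largest eigenvalue $\widehat\lambda$ of the matrix $\{k(X_i,X_j)/(2n)\}_{i,j\in a}$ is $O_p(\delta_n^2)$.
\item We have $\bar s=1/B_n$ and $\|\what-w\|_{L^2(P_X^{(2)})}=O_p(\delta_n)$.
\end{enumerate}
\end{assumption}
Such sequences always exist, since (a) holds with $\delta_n=1$. With the default $\bar s$, the sequence $B_n$ can be constant if $w$ is bounded, and $n^{o(1)}$ under a fixed Gaussian mean shift. Define
\begin{equation}\label{eq:rho}
\rho_n=\inf_{J\ge0}\Big\{\sum_{0\le j<J}2^{j/2}\,r(2^jn)+\delta_n\sqrt{r(2^Jn)}\Big\}.
\end{equation}

\begin{theorem}\label{thm:bias}
Under Assumptions \ref{as:kernel}--\ref{as:shift}, in each block, $\Prob(s\ge1/B_n)\to1$ and $\|L_\omega(m-\mhat)\|=O_p(\rho_n)$.
\end{theorem}

The choice $J=0$ in (\ref{eq:rho}) gives the usual product rate $\delta_n\sqrt{r(n)}$. Larger values of $J$ can do much better. Let $r(N)=N^{-\nu}$ and $\delta_n=n^{-\beta}$, where $0\le2\beta<\nu<1$. Then
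\[
\rho_n\asymp\begin{cases}
n^{-\nu},&\nu>1/2,\\
n^{-1/2}\log n,&\nu=1/2,\\
n^{-\beta-\nu(1-2\beta)/(2-2\nu)},&\nu<1/2.
\end{cases}
\]
In each case $\rho_n$ is polynomially smaller than the product rate $n^{-\beta-\nu/2}$.

For the null limit we add a Lyapunov condition.
\begin{assumption}\label{as:moment}
We have $\bar\E(\eta^4)<\infty$ and $\sigma_1\ge c\sigma$, and $M=\bar\E[\{\eta\eta'k(X,X')\}^4]$ satisfies $B_n^8M=o(n\sigma^4)$.
\end{assumption}
Under $H_0$ with bounded $B_n$, this follows from Assumption 2 of \citet{yan}, which bounds the fourth moments of the errors from above and $\sigma_1$ from below. Unlike that assumption, it allows $\sigma\to0$. For instance, take a Gaussian kernel with bandwidth $\gamma\le1$ on $[0,1]^p$ with $p$ fixed. If the covariate densities and the conditional second and fourth moments of the errors are bounded above and below, then $\sigma^2\asymp\sigma_1^2\asymp M\asymp\gamma^p$, and Assumption \ref{as:moment} reduces to $n\gamma^p\to\infty$.

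\begin{theorem}\label{thm:null}
Under $H_0$ and Assumptions \ref{as:kernel}--\ref{as:moment}, if $B_n^4\rho_n^2=o(\sigma/n)$, then $T\convd\Nsc(0,1)$.
\end{theorem}
We therefore reject $H_0$ when $T>z_{1-\alpha}$. The next theorem describes the power, with no condition on the size of $\rho_n$.

\begin{theorem}\label{thm:alt}
Let Assumptions \ref{as:kernel}--\ref{as:shift} hold, and put $t_n=\sigma+n\rho_n^2$. Under $H_0$, $S=O_p(t_n)$. If
\[
\Delta\gg B_n^2\Big(\frac\sigma n+\rho_n^2\Big),
\]
then $S/(s_as_bn\Delta)\convp1$ and $T\convp\infty$.
\end{theorem}
When the learner is too slow for Theorem \ref{thm:null}, one can instead reject for $S>\kappa_n$, where $\kappa_n\gg t_n$. This requires an upper bound on $t_n$. The type I error of this test tends to zero whatever the size of $B_n$, and its power tends to one if $n\Delta\gg B_n^2\kappa_n$.

We now specialize to the moment conditions of \citet{yan}.
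\begin{corollary}\label{cor:main}
Let Assumption \ref{as:kernel} hold. Suppose that $\E|\varepsilon^{(1)}|^4$, $\E|\varepsilon^{(2)}|^4$, $\|m^{(1)}-m^{(2)}\|_{L^2(P_X^{(1)})}$ and $\|w\|_\infty$ are bounded, and that $\sigma_1\ge c$. Let Assumption \ref{as:curve} hold with a fixed function $r(N)=o(N^{-1/2}/\log N)$. With the defaults $\what\equiv1$ and $\bar s=1$, and for any growth of $p$,
\[
T\convd\Nsc(0,1)\ \text{ under }H_0,\qquad T\convp\infty\ \text{ if }n\Delta\to\infty.
\]
\end{corollary}
Theorem 4 of \citet{yan} requires $\sqrt n(\Delta^{(1)}+\Delta^{(2)})\to\infty$, together with a second condition that compares the discrepancy with the $L^2$ distance between the regression functions. No such second condition is needed here.

\begin{remark}\label{rmk:both}
Suppose that the assumptions also hold with the populations exchanged. Compute $T$ on half of the data and the exchanged statistic on the other half, and reject if either exceeds $z_{\sqrt{1-\alpha}}$. The two statistics are independent, so the size tends to $\alpha$. In the setting of Corollary \ref{cor:main}, the power tends to one when $\Delta^{(1)}+\Delta^{(2)}\gg1/n$. Our theorems also apply to the average of $p$ coordinatewise kernels. For the sum of the coordinatewise discrepancies, this lowers the boundary $p/\sqrt n$ in Theorem 8 of \citet{yan} to $p/n$.
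\end{remark}

\begin{remark}
Allowing $\sigma\to0$ matters for smooth alternatives. Let $p$ be fixed, let the covariate densities on $[0,1]^p$ be bounded above and below, and let $\bar\E(\eta^2\mid X)$ be bounded. Suppose that $f=m^{(1)}-m^{(2)}$ lies in a fixed H\"older ball with exponent $q\in(0,1]$. For the Gaussian kernel with bandwidth $\gamma=n^{-2/(4q+p)}$,
\[
\Delta=\E_1\Big[\Big\{f(X)^2-\tfrac12\big(f(X)-f(X')\big)^2\Big\}k(X,X')\Big]\ge c\gamma^p\|f\|_2^2-C\gamma^{p+2q},
\]
and $\sigma/n=O(\gamma^{p+2q})$. If $\rho_n^2=O(\gamma^{p+2q})$, Theorem \ref{thm:alt} applies whenever $\|f\|_2\gg n^{-2q/(4q+p)}$. This is the classical testing rate for a known null regression function \citep{ingster}.
\end{remark}

\section{Optimality of the detection boundary}\label{sec:lower}
We show that neither term of $\sigma/n+\rho_n^2$ can be improved under our assumptions. Fix $p$ and a positive nonincreasing function $r$ such that, for all large $N$,
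\begin{equation}\label{eq:regular}
\lambda_1\le r(2N)/r(N)\le\lambda_2,\qquad\text{where }1/2<\lambda_1\le\lambda_2<1.
\end{equation}
This covers $N^{-\nu}$ times any power of $\log N$, for $0<\nu<1$. Let $N_1=N_2=3n$ and $k(x,x')=\exp(-\|x-x'\|^2/\gamma^2)$, where $\gamma=\gamma_n$ satisfies $r(n)\le\gamma^p\le1$. Let $\bar\delta_n\in[n^{-1/2},1]$ be the accuracy to which the density ratio is known, and put $\delta_n=\min(\bar\delta_n,\gamma^{p/2})$.

For a function class $\Fsc_n$, let $\Psc_n$ contain all pairs of laws with $Y\in\{-1,1\}$ such that
\[
P_X^{(2)}\text{ is uniform on }[0,1]^p,\quad \tfrac12\le w\le2,\quad\|w-1\|_2\le\bar\delta_n,\quad |m^{(1)}|\le\tfrac12,\quad m^{(2)}\in\Fsc_n.
\]

\begin{theorem}\label{thm:lower}
There are classes $\Fsc_n$, learners and estimators $\mhat$ with the following properties.
\begin{enumerate}[(i)]
\item Along every sequence of laws in $\Psc_n$, Assumptions \ref{as:kernel}--\ref{as:moment} hold with $\what\equiv1$, $\bar s=1/2$ and $B_n=2$, and $\sigma\asymp\gamma^{p/2}$.
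\item For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, every test $\varphi$ satisfies
\[
\inf\big\{\E_P\varphi:\ P\in\Psc_n,\ \Delta\ge c(\gamma^{p/2}/n+\rho_n^2)\big\}\le\sup\big\{\E_P\varphi:\ P\in\Psc_n,\ H_0\text{ holds}\big\}+\epsilon.
\]
\end{enumerate}
\end{theorem}

The test $\varphi$ may use full knowledge of the class and of the learner. Theorems \ref{thm:alt} and \ref{thm:lower} thus determine the boundary in the worst case over learners with a given curve. A particular model with more structure may admit a faster rate. For a fixed bandwidth and a density ratio that is only known to be bounded, the boundary for $\Delta$ is
\[
\begin{cases}
n^{-1},&r(N)=O(N^{-1/2}/\log N),\\
n^{-1}(\log n)^{2-2\kappa},&r(N)=N^{-1/2}(\log N)^{-\kappa},\ \kappa<1,\\
n^{-\nu/(1-\nu)},&r(N)=N^{-\nu},\ 0<\nu<1/2.
\end{cases}
\]
For the second line, take $J\asymp\log n$ in (\ref{eq:rho}). Each term of the sum is then of order $n^{-1/2}(\log n)^{-\kappa}$, and that many terms are needed to make $\sqrt{r(2^Jn)}$ negligible. With $0<\kappa<1$, this line shows that the power of the logarithm in Corollary \ref{cor:main} cannot be lowered.

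The proof perturbs the regression function and the density ratio in a common hidden direction, as in \citet{robins} and \citet{cai}. We place one such direction at every sample size $2^jn$, and their contributions add up to (\ref{eq:rho}).

\section{Discussion}
The achievable power in problem (\ref{eq:null}) depends on the learner's accuracy at sample sizes well beyond $n$. Several questions remain. First, $\Psi$ is an exponential moment, and accurate simulation of it may take a very large number of calls to the learner. We have analyzed the exact constraint and have run no numerical studies. It would be useful to identify learners for which few calls suffice. Second, our lower bound takes $B_n$ to be constant, and we do not claim that the powers of $B_n$ in Theorems \ref{thm:null} and \ref{thm:alt} are sharp. Finally, the comparison of a growing number of populations, raised by \citet{yan}, may benefit from weights that need no density ratio estimates.

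\begin{appendices}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section{Technical details}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
The bound $\|\bar f_J-f\|_Q\le e_J$ is Jensen's inequality. Let $\Pi$ be the law of the chain. Let $\Pi^*$ be the law under which $F_0=f_0$ and the $F_j\sim\Asf_{2^jn}(f)$ are independent, and let $\E^*$ be its expectation. The Gaussian divergence formula and the data processing inequality give
\[
\KL\{\Asf_N(f)\,\|\,\Asf_N(g)\}\le\tfrac N2\|f-g\|_Q^2.
\]
By the chain rule, the relative entropy of $\Pi^*$ with respect to $\Pi$, restricted to $(F_1,\ldots,F_j)$, is at most
\[
\sum_{i=1}^j2^{i-1}n\,\E^*\|F_{i-1}-f\|_Q^2=n\sum_{i=0}^{j-1}2^ie_i^2.
\]
The constraint gives $\E_\Pi\exp\{n\|L_\omega(U_j)\|^2/8\}\le2^jn$. The Donsker--Varadhan inequality, $\E^*h\le\KL(\Pi^*\|\Pi)+\log\E_\Pi e^h$, applied to the restricted laws, then yields
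\[
\E^*\|L_\omega(U_j)\|^2\le8\Big(\sum_{i<j}2^ie_i^2+\ell_j^2\Big),\qquad\ell_j^2=\frac{\log(2^jn)}n.
\]
Now $\bar f_J-f_0=\sum_{j=1}^J\E^*(F_j-F_{j-1})$ and $(\E^*\|F_j-F_{j-1}\|_Q^2)^{1/2}\le e_{j-1}+e_j$. By linearity of $L_\omega$ and the Cauchy--Schwarz inequality,
\[
\|L_\omega(\bar f_J-f_0)\|\le\sqrt8\sum_{j=1}^J(e_{j-1}+e_j)\Big(\sum_{i<j}2^{i/2}e_i+\ell_j\Big).
\]
Put $y_j=2^{j/4}e_j$. The double sum is at most
\[
2\sum_{0\le i\le j\le J}2^{-(j-i)/4}y_iy_j\le\frac2{1-2^{-1/4}}\sum_{j=0}^Jy_j^2.
\]
For the remaining terms, use $2(e_{j-1}+e_j)\ell_j\le2^{j/2}(e_{j-1}+e_j)^2+2^{-j/2}\ell_j^2$ and $\sum_j2^{-j/2}\ell_j^2\le C(\log n)/n$.
\end{proof}

The next lemma shows that the true density ratio gives feasible weights. In a block, define $\omega_i^*=1/B_n$ for $i\in I_1$ and $\omega_i^*=-w(X_i)/B_n$ for $i\in I_2$. Let $\Omega$ be the event that $w(X_i)\le B_n$ at all $2n$ points.

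\begin{lemma}\label{lem:oracle}
Let $U$ be a random function with $\|U\|_Q\le1$, whose conditional law given the data depends only on $(Q,\Dsc_0)$. Then $\E[\one_\Omega\exp\{n\|L_{\omega^*}(U)\|^2/8\}]\le3\sqrt n$.
\end{lemma}

\begin{proof}
Condition on $\Dsc_0$. Consider first a model in which the $2n$ sample labels are independent and uniform on $\{1,2\}$, and each covariate is drawn from the population given by its label. Given the covariates and $U$, the labels are independent, and label $i$ equals $1$ with probability $w(X_i)/\{1+w(X_i)\}$. The $\omega_i^*$ are then independent with mean zero, and they are bounded by one on $\Omega$.

Put $v_i=U(X_i)\phi(X_i)/\sqrt{2n}$, so that $\sum_i\|v_i\|^2\le1$ and $n\|L_{\omega^*}(U)\|^2/8=\|\sum_i\omega_i^*v_i\|^2/4$. Let $G$ be an independent standard Gaussian vector in the span of the $v_i$. Conditionally, on $\Omega$, Hoeffding's lemma gives
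\[
\E e^{\|\sum_i\omega_i^*v_i\|^2/4}=\E e^{\sum_i\omega_i^*\langle G,v_i\rangle/\sqrt2}\le\E e^{\sum_i\langle G,v_i\rangle^2/4}=\prod_t(1-\vartheta_t/2)^{-1/2}\le\sqrt2.
\]
Here the $\vartheta_t$ are the eigenvalues of $\sum_iv_i\otimes v_i$, whose sum is at most one.

Up to ordering, the actual block has the law of this model conditioned on exactly $n$ labels being $1$. That event has probability $4^{-n}\binom{2n}{n}\ge1/(2\sqrt n)$. The integrand is nonnegative and does not depend on the ordering, so the required expectation is at most $2\sqrt{2n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
Applying Lemma \ref{lem:oracle} to each $U_j$ gives $\E\{\one_\Omega\Psi(\omega^*;\mhat)\}\le3\sqrt n$. Also $\Prob(\Omega)\to1$ by Assumption \ref{as:shift}. By Markov's inequality, $\omega^*\in\Csc(1/B_n)$ with probability tending to one, and then $s\ge1/B_n$.

Choose a nonrandom $J=J_n$ for which the expression in (\ref{eq:rho}) is at most $2\rho_n$. Use the notation of Lemma \ref{lem:chain} with $f=m$ and $f_0=\mhat$, and put $\bar f_0=\mhat$. Write
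\[
m-\mhat=(\bar f_J-\mhat)+h,\qquad h=m-\bar f_J.
\]
By Assumption \ref{as:curve}, $\|h\|_Q\le e_J=O_p\{r(2^Jn)^{1/2}\}$. The first term vanishes if $J=0$. If $J\ge1$, Lemma \ref{lem:chain} and Markov's inequality give
\[
\|L_\omega(\bar f_J-\mhat)\|=O_p\Big\{\sum_{j=0}^J2^{j/2}r(2^jn)+\frac{\log n}n\Big\}=O_p(\rho_n).
\]
Here we used $(\log n)/n\le r(n)$ and the fact that the term $j=J$ is at most $\sqrt2$ times the preceding one.

It remains to bound $L_\omega(h)$. In case (a) of Assumption \ref{as:shift}, $\|L_\omega(h)\|\le2\widehat\lambda^{1/2}\|h\|_Q=O_p(\rho_n)$.

In case (b), work on the event $\omega^*\in\Csc(1/B_n)$, on which $s=\bar s$. Projection onto the convex set $\Csc(\bar s)$ does not increase the distance to $\omega^*$, so
\[
\sum_i(\omega_i-\omega_i^*)^2\le\sum_{i\in I_2}\{\what(X_i)-w(X_i)\}^2=O_p(n\delta_n^2).
\]
By the Cauchy--Schwarz inequality, $\|L_\omega(h)-L_{\omega^*}(h)\|=O_p(\delta_n)\|h\|_Q=O_p(\rho_n)$. If $J\ge1$, then $h$ is determined by $Q$, and Lemma \ref{lem:oracle} with $U=h/\|h\|_Q$ gives
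\[
\|L_{\omega^*}(h)\|=O_p\{(\log n/n)^{1/2}\}\|h\|_Q=O_p\{r(n)\}=O_p(\rho_n).
\]
If $J=0$, then $h$ is determined by $\Dsc_0$, and $L_{\omega^*}(h)=L_{\omega^*}(h\one\{w\le B_n\})$ on $\Omega$. Given $\Dsc_0$, the latter is a sum of independent terms with total mean zero and second moment at most $2\|h\|^2_{L^2(\bar P_X)}/n$. It is therefore $O_p[\{r(n)/n\}^{1/2}]=O_p(\rho_n)$, because $\delta_n\ge n^{-1/2}$.
\end{proof}

We next record a decomposition used in the proofs of Theorems \ref{thm:null} and \ref{thm:alt}. Let $d=m-\mhat$, and let $\varepsilon_i$ be the error of observation $i$ in its own population. For block $a$, write
\[
g_a=n^{-1/2}\sum_{i\in a}\omega_i\etahat_i\phi(X_i)=\xi_a+h_a,\qquad h_a=\sqrt n\{s_a\mu+L_\omega(d)\},
\]
where
\[
\xi_a=n^{-1/2}\sum_{i\in a}\omega_i\varepsilon_i\phi(X_i)+s_an^{-1/2}\sum_{i\in I_1}\{(m^{(1)}-m)(X_i)\phi(X_i)-\mu\}.
\]
Define $g_b$, $\xi_b$ and $h_b$ in the same way. Then $S=\langle g_a,g_b\rangle$ and $V=n^{-1}\sum_{i\in b}\omega_i^2\etahat_i^2g_a(X_i)^2$. For $n\ge3$, every expression in the infimum (\ref{eq:rho}) is at least $\{r(n)/n\}^{1/2}$, so
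\begin{equation}\label{eq:rn}
r(n)\le n\rho_n^2.
\end{equation}

\begin{lemma}\label{lem:moments}
Under Assumptions \ref{as:kernel} and \ref{as:curve},
\begin{gather*}
\langle\xi_a,\xi_b\rangle=O_p(\sigma),\qquad\langle\xi_a,h_b\rangle=O_p(\sigma^{1/2})\|h_b\|,\qquad\langle h_a,\xi_b\rangle=O_p(\sigma^{1/2})\|h_a\|,\\
\frac1n\sum_{i\in b}\eta_i^2\xi_a(X_i)^2=O_p(\sigma^2),\qquad\frac1n\sum_{i\in b}\eta_i^2h_a(X_i)^2=O_p(\sigma)\|h_a\|^2,\\
\frac1n\sum_{i\in b}d(X_i)^2g_a(X_i)^2=O_p\{r(n)\}(\sigma+\|h_a\|^2).
\end{gather*}
\end{lemma}

\begin{proof}
Let $\Sigma=\bar\E\{\eta^2\phi(X)\otimes\phi(X)\}$. Then $\tr(\Sigma^2)=\sigma^2$, so the operator norm of $\Sigma$ is at most $\sigma$. The weights depend only on $\Dsc_0$ and the covariates of their block. The first sum in $\xi_a$ therefore has mean zero given these variables, while the second is a function of them. Since $|\omega_i|\le1$ and $s_a\le1$, for each fixed $f\in\Hsc$,
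\begin{equation}\label{eq:cov}
\E(\langle\xi_a,f\rangle^2\mid\Dsc_0)\le2\langle f,\Sigma f\rangle=\E\Big\{\frac1n\sum_{i\in b}\eta_i^2f(X_i)^2\Big\}\le2\sigma\|f\|^2.
\end{equation}
The same holds for $\xi_b$. Applying (\ref{eq:cov}) to the eigenvectors of $\Sigma$ gives $\E\langle\xi_a,\Sigma\xi_a\rangle\le2\sigma^2$. The two blocks, with their weights, are independent given $\Dsc_0$. The first five bounds follow by conditioning on $\Dsc_0$ and one block, and using (\ref{eq:cov}) and Markov's inequality.

For the last bound, (\ref{eq:cov}) with $f=\phi(x)$ gives $\E\{\xi_a(x)^2\mid\Dsc_0\}\le2\sigma$ for every $x$. Also $|h_a(x)|\le\|h_a\|$ and $n^{-1}\sum_{i\in b}d(X_i)^2=O_p\{r(n)\}$. Conditioning on $\Dsc_0$ and block $b$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
Put $\tilde\sigma=\sigma/B_n^2$. Under $H_0$ we have $\mu=0$ and $\eta_i=\varepsilon_i$. Theorem \ref{thm:bias} gives $\|h_a\|^2+\|h_b\|^2=O_p(n\rho_n^2)$, and $n\rho_n^2=o(\sigma/B_n^4)$ by assumption. For $i\in b$, write $k_{ij}=k(X_i,X_j)$ and
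\[
Z_i=\xi_a(X_i)=n^{-1/2}\sum_{j\in a}\omega_j\varepsilon_jk_{ij},\qquad S_0=n^{-1/2}\sum_{i\in b}\omega_i\varepsilon_iZ_i,\qquad V_0=\frac1n\sum_{i\in b}\omega_i^2\varepsilon_i^2Z_i^2.
\]
We have $S_0=\langle\xi_a,\xi_b\rangle$ and $\etahat_ig_a(X_i)-\varepsilon_iZ_i=\eta_ih_a(X_i)+d(X_i)g_a(X_i)$. Lemma \ref{lem:moments}, (\ref{eq:rn}) and the triangle inequality give
\begin{equation}\label{eq:reduce}
S=S_0+o_p(\tilde\sigma),\qquad\sqrt V=\sqrt{V_0}+o_p(\tilde\sigma).
\end{equation}

We use the Berry--Esseen theorem in the following form, obtained by bounding third moments with the Cauchy--Schwarz inequality. If independent centered variables have total variance $\tau^2>0$ and their fourth moments sum to at most $\Lambda$, then their standardized sum is within Kolmogorov distance $\sqrt\Lambda/\tau^2$ of $\Nsc(0,1)$.

Let $\Gsc$ be the $\sigma$-field generated by $\Dsc_0$ and all covariates. Put $\varsigma_i^2=\E(\varepsilon_i^2\mid\Gsc)$ and $q_i=\E(\varepsilon_i^4\mid\Gsc)$, so that $\varsigma_i^4\le q_i$. Define
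\[
\tau_i^2=\E(Z_i^2\mid\Gsc),\qquad\Lambda_i=\frac1{n^2}\sum_{j\in a}q_jk_{ij}^4,\qquad v=\frac1n\sum_{i\in b}\omega_i^2\varsigma_i^2Z_i^2,\qquad\bar v=\E(v\mid\Gsc).
\]
By Assumption \ref{as:moment},
\begin{equation}\label{eq:fourth}
\E\Big(\frac1n\sum_{i\in b}q_i\Lambda_i\Big)=\frac{4M}n=o(\tilde\sigma^4).
\end{equation}

We first bound $v$ from below. Keeping only the indices $i\in b$ and $j\in a$ that come from sample 1,
\[
\bar v\ge s_a^2s_b^2\,\frac1{n^2}\sum_{i,j}\varsigma_i^2\varsigma_j^2k_{ij}^2.
\]
The double average has mean $\sigma_1^2$ and variance $O(M/n)=o(\sigma^4)$. By Theorem \ref{thm:bias}, $\bar v\ge c\tilde\sigma^2$ with probability tending to one. On this event let $\pi_i=\omega_i^2\varsigma_i^2\tau_i^2/(n\bar v)$. These numbers sum to one, and $v/\bar v=\sum_i\pi_iZ_i^2/\tau_i^2$, where terms with $\pi_i=0$ are omitted. For $\epsilon>0$, the inequality $v<\epsilon\bar v/2$ implies $\sum_i\pi_i\one\{Z_i^2<\epsilon\tau_i^2\}>1/2$. By the Markov and Berry--Esseen inequalities,
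\[
\Prob(v<\epsilon\bar v/2\mid\Gsc)\le2\sum_i\pi_i\Big(\sqrt\epsilon+\frac{2\sqrt{\Lambda_i}}{\tau_i^2}\Big)\le2\sqrt\epsilon+\frac4{\bar v}\Big(\frac2n\sum_{i\in b}q_i\Lambda_i\Big)^{1/2}.
\]
The last term is $o_p(1)$ by (\ref{eq:fourth}). Since $\epsilon$ is arbitrary, $\tilde\sigma^2/v=O_p(1)$.

Next, $\tau_i^4\le2n\Lambda_i$ by the Cauchy--Schwarz inequality, so $\E(Z_i^4\mid\Gsc)\le\Lambda_i+3\tau_i^4\le7n\Lambda_i$. By (\ref{eq:fourth}), the quantity $\Lambda=n^{-2}\sum_{i\in b}q_iZ_i^4$ is $o_p(\tilde\sigma^4)$, and hence $\Lambda/v^2\convp0$. Now condition on $\Gsc$ and block $a$. The terms of $S_0$ are independent and centered, their variances sum to $v$, and their fourth moments sum to at most $\Lambda$. Moreover, $V_0$ has mean $v$ and variance at most $\Lambda$. Therefore $S_0/\sqrt v\convd\Nsc(0,1)$ and $V_0/v\convp1$. The result follows from (\ref{eq:reduce}) and $\tilde\sigma^2/v=O_p(1)$.
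\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alt}]
Put $u_a=s_a(n\Delta/t_n)^{1/2}$ and $u_b=s_b(n\Delta/t_n)^{1/2}$. Theorem \ref{thm:bias} gives $\|h_a-\sqrt ns_a\mu\|=O_p(t_n^{1/2})$, and likewise for block $b$. By Lemma \ref{lem:moments} and (\ref{eq:rn}),
\[
S=t_n\{u_au_b+O_p(1)(1+u_a+u_b)\},\qquad V=O_p(1)\,t_n^2(1+u_a)^2.
\]
Under $H_0$, $u_a=u_b=0$, so $S=O_p(t_n)$. If $n\Delta\gg B_n^2t_n$, then $u_a,u_b\convp\infty$ by Theorem \ref{thm:bias}. In that case $S=t_nu_au_b\{1+o_p(1)\}$, where $t_nu_au_b=s_as_bn\Delta$. It follows that $S>0$ with probability tending to one, and $\sqrt V/S=O_p(1)/u_b\convp0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Take $B_n$ constant and $\delta_n=1$. We have $\sigma_1/2\le\sigma\le\bar\E(\eta^2)$, so $\sigma\asymp\sigma_1\asymp1$. Under $H_0$, $M$ is bounded, so Assumption \ref{as:moment} holds. Take $J=\lceil\log_2n\rceil$ in (\ref{eq:rho}). Each of the $J$ terms in the sum is $o(n^{-1/2}/\log n)$, uniformly in $j$, and $r(2^Jn)\le r(n^2)=o(1/n)$. Hence $n\rho_n^2\to0$, and Theorems \ref{thm:null} and \ref{thm:alt} apply.
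\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Throughout, $n$ is large. Put $r_j=r(2^jn)$ and $K_j=\lceil2^jnr_j\rceil$. By (\ref{eq:regular}), $r_j$ decreases geometrically in $j$, $2^jr_j$ increases geometrically, and $nr_0\ge n^c$.

\textit{The class.} Let $A=[0,\gamma)^p$. If $X$ is uniform on $A$, the binary digits of its first coordinate divided by $\gamma$ define independent uniform signs. Divide these signs into disjoint groups of sizes $K_j+1$, $j\ge0$. Let $\Ssc_j$ consist of $2^{K_j}$ distinct products over nonempty subsets of group $j$, extended by zero outside $A$. For a constant $c_0\in(0,1/10]$, define
\[
\epsilon_j=c_0(r_j/\gamma^p)^{1/2},\qquad\Fsc_n=\Big\{\sum_{j\ge0}\epsilon_j\chi_j:\ \chi_j\in\Ssc_j\cup\{0\}\Big\}.
\]
Let $J$ be the first $j\ge0$ with $2^jr_j\ge\delta_n^2$, and put
\[
a_j=c_0\gamma^{-p/2}\min\{(2^jr_j)^{1/2},\delta_n\}\qquad(0\le j\le J).
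\]
Since $r_0\le\gamma^p$ and the sequences are geometric, we can choose $c_0$, depending only on $\lambda_1$ and $\lambda_2$, so that
\begin{equation}\label{eq:small}
\sum_{j\ge0}\epsilon_j\le\frac14,\qquad\sum_{j\le J}a_j\le\frac{\delta_n}{2\gamma^{p/2}}\le\frac12.
\end{equation}

\textit{Part (i).} For a sample size $N\in[2^In,2^{I+1}n)$, let the learner be least squares over the set $\Fsc_{n,I}$ of members of $\Fsc_n$ with $\chi_j=0$ for all $j>I$. Then $\log|\Fsc_{n,I}|\le\sum_{j\le I}(K_j+1)\le CNr_I$.

To bound its risk, fix $m\in\Fsc_n$ and any design law $P_X$. Suppose that the errors satisfy $\E(e^{t\varepsilon}\mid X)\le e^{t^2/2}$ for all $t$, which holds for standard Gaussian errors and for responses in $\{-1,1\}$. Write $\|\cdot\|$ for the $L^2(P_X)$ norm, and let $\Gamma(f)=\sum_{i\le N}[\{Y_i-m(X_i)\}^2-\{Y_i-f(X_i)\}^2]$. Since $|f-m|\le1/2$,
\[
\E e^{\Gamma(f)/4}\le\big\{\E e^{-(f-m)^2(X)/8}\big\}^N\le e^{-N\|f-m\|^2/16}.
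\]
Sum over $f\in\Fsc_{n,I}$ and apply Jensen's inequality. The least squares fit $\widehat f$ satisfies
\[
\E\Gamma(\widehat f)/4+N\E\|\widehat f-m\|^2/16\le\log|\Fsc_{n,I}|.
\]
If $m_I$ is the truncation of $m$ at level $I$, then $\E\Gamma(\widehat f)\ge\E\Gamma(m_I)=-N\|m_I-m\|^2$. Also $\|m_I-m\|^2\le P_X(A)(\sum_{j>I}\epsilon_j)^2$. Hence
\[
\E\|\widehat f-m\|^2\le4\|m_I-m\|^2+\frac{16\log|\Fsc_{n,I}|}N\le Cr_I\{1+P_X(A)/\gamma^p\}.
\]
In $\Psc_n$ we have $\E Q(A)\le2\gamma^p$, which gives the second part of Assumption \ref{as:curve}. Let $\mhat$ be the same learner applied to the $n$ observations of sample 2 in $\Dsc_0$. The first part then follows from the same bound and $w\le2$.

In $\Psc_n$, $3/4\le|\eta|\le5/4$ and the covariate densities lie in $[1/2,2]$. Thus $\sigma^2\asymp\sigma_1^2\asymp M\asymp\gamma^p$. Since $n\gamma^p\ge n^c$, Assumptions \ref{as:kernel} and \ref{as:moment} hold. Given $X_i$, row $i$ of the Gram matrix has independent entries in $[0,1]$ with total mean $O(n\gamma^p)$. Bernstein's inequality and a union bound show that the largest row sum is $O_p(n\gamma^p)$, so $\widehat\lambda=O_p(\gamma^p)$. Assumption \ref{as:shift} therefore holds through (a) when $\gamma^{p/2}\le\bar\delta_n$ and through (b) otherwise. The test is the same in both cases, so they can be treated along separate subsequences.

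\textit{Part (ii), the term $\rho_n^2$.} Draw $\chi_j$ uniformly from $\Ssc_j$, independently for $0\le j\le J$. Let $P_\chi$ be the pair of laws with
\[
m^{(1)}=m^{(2)}=m_\chi=\sum_{j\le J}\epsilon_j\chi_j,\qquad w=w_\chi=1+\sum_{j\le J}a_j\chi_j.
\]
Let $P_*$ be the pair with $w\equiv1$, $m^{(2)}=0$ and $m^{(1)}=\theta\one_A$, where $\theta=\sum_{j\le J}a_j\epsilon_j$. By (\ref{eq:small}), $\theta\le1/8$ and all these pairs lie in $\Psc_n$. Each $P_\chi$ satisfies $H_0$. Since $k\ge e^{-p}$ on $A\times A$, under $P_*$ we have
\[
e^{p/2}\sqrt\Delta\ge\theta\gamma^p=c_0^2\Big(\sum_{j<J}2^{j/2}r_j+\delta_n\sqrt{r_J}\Big)\ge c_0^2\rho_n.
\]

Take densities with respect to the uniform law on $[0,1]^p\times\{-1,1\}$. An observation from sample 1 has density $f_*=1+\theta y\one_A$ under $P_*$. Under $P_\chi$ it has density $f_\chi=w_\chi(1+ym_\chi)=f_*+h_\chi$, where
\[
h_\chi=\sum_{j\le J}(a_j+y\epsilon_j)\chi_j+y\sum_{i<j\le J}(a_i\epsilon_j+a_j\epsilon_i)\chi_i\chi_j.
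\]
Let $\chi'$ be an independent copy of $\chi$, and let $\mathcal I=\{j:\chi_j=\chi_j'\}$. Distinct products of signs are orthogonal. For each $y$, it follows that $\int h_\chi\,dx=0$ and
\[
\int h_\chi h_{\chi'}\,dx=\gamma^p\Big\{\sum_{j\in\mathcal I}(a_j+y\epsilon_j)^2+\sum_{\substack{i<j\\ i,j\in\mathcal I}}(a_i\epsilon_j+a_j\epsilon_i)^2\Big\}\le3\gamma^p\sum_{j\in\mathcal I}(a_j^2+\epsilon_j^2).
\]
On $A$, the function $f_*=1+\theta y$ is at least $3/4$ and does not depend on $x$. Hence
\[
\int\frac{f_\chi f_{\chi'}}{f_*}\le1+4\gamma^p\sum_{j\in\mathcal I}(a_j^2+\epsilon_j^2).
\]
For sample 2 the corresponding integral is $\int(1+ym_\chi)(1+ym_{\chi'})=1+\gamma^p\sum_{j\in\mathcal I}\epsilon_j^2$.

Let $\mathcal L$ be the likelihood ratio, for all $6n$ observations, of the mixture of the $P_\chi$ with respect to $P_*$. We have $15n\gamma^p(a_j^2+\epsilon_j^2)\le30c_0^2K_j\le0.3K_j$, and the events $\{j\in\mathcal I\}$ are independent with probabilities $2^{-K_j}$. Therefore
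\[
\E_{P_*}\mathcal L^2\le\E\exp\Big\{15n\gamma^p\sum_{j\in\mathcal I}(a_j^2+\epsilon_j^2)\Big\}\le\prod_{j\le J}(1+2^{-K_j}e^{0.3K_j})\le\exp\Big(\sum_{j\ge0}e^{-K_j/3}\Big).
\]
The right side tends to one, because $K_j\ge(2\lambda_1)^jnr_0$. Thus $\E_{P_*}|\mathcal L-1|\to0$, and $\E_{P_*}\varphi\le\max_\chi\E_{P_\chi}\varphi+o(1)$ uniformly over tests $\varphi$.

\textit{Part (ii), the term $\gamma^{p/2}/n$.} This is the classical random sign argument \citep{ingster}. For an integer $L\ge2$, let $A_1,\ldots,A_D$ be the cubes of side $\gamma$ in $[0,1]^p$ whose lower corners lie in $L\gamma\mathbb Z^p$. Then $(L+1)^{-p}\le D\gamma^p\le1$. Choose $L$ so that $\sum_{z\in\mathbb Z^p\setminus\{0\}}e^{-(L-1)^2\|z\|^2}\le e^{-p}/2$.

For $u\in\{-1,1\}^D$, take $w\equiv1$, $m^{(2)}=0$ and $m^{(1)}=\theta_0\sum_iu_i\one_{A_i}$, where $\theta_0^2=c_1\gamma^{-p/2}/n$. These pairs lie in $\Psc_n$, since $\theta_0\to0$. Each diagonal integral $\int_{A_i}\int_{A_i}k$ is at least $e^{-p}\gamma^{2p}$, and by the choice of $L$ the off-diagonal integrals in each row sum to at most $e^{-p}\gamma^{2p}/2$. For every $u$,
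\[
\Delta\ge\tfrac12e^{-p}\theta_0^2D\gamma^{2p}\ge\tfrac12e^{-p}(L+1)^{-p}c_1\gamma^{p/2}/n.
\]
Let $u$ and $u'$ be independent and uniform. With respect to the null law obtained by setting $\theta_0=0$, the likelihood ratio of the mixture has second moment
\[
\E\Big(1+\theta_0^2\gamma^p\sum_iu_iu_i'\Big)^{3n}\le\exp\{D(3n\theta_0^2\gamma^p)^2/2\}\le\exp(9c_1^2/2).
\]
For small $c_1$, the total variation distance between the mixture and the null law is at most $\epsilon$. Some $u$ then gives power at most the size plus $\epsilon$. Part (ii) follows by using whichever of the two constructions corresponds to the larger of $\rho_n^2$ and $\gamma^{p/2}/n$.
\end{proof}
\end{appendices}

\end{document}
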